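\documentclass[reqno,11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{obs}{Observation}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{examp}{Example}
\newtheorem*{exampcont}{Example 1 (continued)}

\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\myqed}{\hfill\ensuremath{\diamond}}
\renewcommand{\preceq}{\preccurlyeq}
\renewcommand{\succeq}{\succcurlyeq}

\begin{document}

\title{Superincreasing knapsack polytopes by slicing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gupte described the convex hull of a bounded integer superincreasing knapsack
by $O(n)$ explicit inequalities, and showed that taking convex hulls commutes
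with intersecting such knapsacks. We give a short proof of both theorems, for
arbitrary upper bounds and arbitrary lexicographic intervals. Both follow from
one elementary lemma about the slices on which the most significant variable is
constant. The proof uses only convex combinations and one telescoping sum, and
the intersection theorem is obtained without reference to the inequalities.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $N:=\{1,\dots,n\}$, let $a$ and $u$ be vectors of $n$ positive integers,
and let $b\ge 0$ be an integer. These data define the bounded integer knapsack
$K:=\{x\in\Z^n\colon a^\top x\le b,\ \zero\le x\le u\}$. Its convex hull can
have exponentially many facets, and an explicit description is available only
when the weights have some structure. This paper concerns the following one.

\begin{defn}[Superincreasing knapsack]\label{def:super}
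The knapsack $K$ is \emph{superincreasing} if $\sum_{i<k}a_iu_i\le a_k$ for
every $k\in N$. The same term is used when the constraint is $a^\top x\ge b$.
\end{defn}

The standard example is the set of digit vectors of the integers $0,1,\dots,b$
in a fixed base. In the $0/1$ case, Laurent and Sassano \cite{LS} proved that
minimal cover inequalities describe $\conv K$. Binary expansions were studied
further in \cite{GK,GACD}, and Muldoon, Adams and Sherali \cite{MAS} treated
two-sided constraints on binary vectors. The case of general upper bounds was
settled by Gupte, whose two main results can be summarized as follows.

\begin{thm}[\cite{Gupte}]\label{thm:summary}
The convex hull of a superincreasing knapsack is described by the variable
bounds and at most $n$ further explicit inequalities. For finitely many
superincreasing knapsacks of either type with the same bounds $u$, the convex
hull of the intersection is the intersection of the convex hulls.
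\end{thm}

In \cite{Gupte}, the first statement comes from a case analysis of the optimal
solutions of a dynamic program. The second comes from a disjunctive extended
formulation together with several identities among the coefficients of the
inequalities. Adams, Belotti and Shen \cite{ABS} also obtained the one-sided
description. The shortest earlier proof of both statements that we know is due
to Barbato, Grappe, Lacroix and Pira \cite{BGLP}. They model the componentwise
maximal points by a network flow, project this model to the original space,
pass to the downward closure, and then use the resulting inequalities for the
two-sided case.\footnote{Our outline of the argument in \cite{BGLP} is from
memory, and our account of \cite{ABS} rests on its abstract. No proof below
depends on either paper.} Conforti, De Santis, Di Summa and Rinaldi
\cite[Theorem~2.2]{CDDR} proved a one-sided variant in which the box is
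replaced by an orthant. They list the vertices, use induction on the dimension,
and determine which vertices lie on a facet that involves the least significant
variable.

Our contribution is a simpler proof of Theorem~\ref{thm:summary}. Let $\theta$
be the greedy solution of $K$ and suppose that $\theta_n\ge1$. All points of
$K$ with $x_n<\theta_n$ are dominated by the single point
$v=(u_1,\dots,u_{n-1},\theta_n-1)$. Hence, once nonnegativity is set aside,
each slice of $\conv K$ between the heights $\theta_n-1$ and $\theta_n$ is a
copy of the top slice shrunk towards $v$. Gupte's inequalities, apart from
$x_n\le\theta_n$, are tight at $v$, so their slices shrink in the same way.
This gives the first statement by induction. The second follows from the same
description of the slices and the fact that a sum of two boxes is a box.

Some ingredients are taken from earlier work, and we reprove those that we need.
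The lexicographic view of $K$, the inequalities, their tightness at $v$, and the
idea of splitting a point of the intersection between two consecutive heights
all appear in \cite{Gupte}. Working with the downward closure of the maximal
points is an idea of \cite{BGLP}.

Section~\ref{sec:structure} proves the lemma on slices. The precise forms of the
two statements are Theorem~\ref{thm:conv} in Section~\ref{sec:conv} and
Theorem~\ref{thm:inter} in Section~\ref{sec:inter}; they carry the same numbers
in \cite{Gupte}. Section~\ref{sec:discuss} compares the proofs.

Our notation is as follows. Inequalities between vectors are componentwise,
$[p,q]$ is the real box $\{x\colon p\le x\le q\}$, and
$\HH:=[\zero,u]\cap\Z^n$. We write $x\preceq y$ if $x=y$ or if $x_k<y_k$ at the
\emph{largest} index $k$ where $x$ and $y$ differ. A prime deletes the last
coordinate, so that $x=(x',x_n)$. The space $\R^0$ is a single point, which lets
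inductions start from the trivial case $n=0$.

\section{Structure of lexicographic sets}\label{sec:structure}

We first pass from knapsacks to the order $\preceq$, and then describe the
slices of the convex hull. The \emph{greedy solution} of $K$ is defined by
\[
\theta_i:=\min\Big\{u_i,\
\Big\lfloor \frac{b-\sum_{k>i}a_k\theta_k}{a_i}\Big\rfloor\Big\},
\qquad i=n,\dots,1 .
\]

\begin{prop}\label{prop:lex}
If $K$ is superincreasing, then $K=\{x\in\HH\colon x\preceq\theta\}$.
\end{prop}
\begin{proof}
By construction, $\theta_i$ is the largest value of $x_i$ among the points of
$K$ that agree with $\theta$ in all positions after $i$. Thus $\theta$ is the
$\preceq$-largest point of $K$. Conversely, let $x\in\HH$ satisfy
$x\preceq\theta$ and differ from $\theta$ last in position $k$. Then
$a^\top(x-\theta)\le\sum_{i<k}a_iu_i-a_k\le0$, so $x\in K$.
\end{proof}

From now on $\theta$ may be any point of $\HH$. Define
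\[
P(\theta):=\conv\{x\in\HH\colon x\preceq\theta\},\qquad
D(\theta):=\{x\in\R^n\colon x\le p\text{ for some }p\in P(\theta)\}.
\]
The sets $P(\theta')$ and $D(\theta')$ are defined in the same way in
$\R^{n-1}$, with upper bounds $u'$.

\begin{obs}\label{obs:down}
If $p\in P(\theta)$, then $[\zero,p]\subseteq P(\theta)$. Hence
$P(\theta)=D(\theta)\cap\R^n_+$.
\end{obs}
\begin{proof}
Setting any chosen coordinates to zero is a linear map that sends
$\{x\in\HH\colon x\preceq\theta\}$ into itself, and therefore sends $P(\theta)$
into itself. So $P(\theta)$ contains every corner of $[\zero,p]$.
\end{proof}

When $\theta_n\ge1$, put $v:=(u',\theta_n-1)$ and note that $v\in P(\theta)$.
Both theorems rest on the next lemma.

\begin{lem}[Slices]\label{lem:slice}
Let $\theta_n\ge1$, and let $x\in\R^n$ have $x_n=\theta_n-\epsilon$ with
$0\le\epsilon\le1$. Then $x\in D(\theta)$ if and only if
\begin{equation}\label{eq:slice}
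x'\le\epsilon u'+(1-\epsilon)p\qquad\text{for some }p\in P(\theta').
\end{equation}
\end{lem}
\begin{proof}
If \eqref{eq:slice} holds, then
$x\le\epsilon v+(1-\epsilon)(p,\theta_n)\in P(\theta)$. Conversely, let
$x\in D(\theta)$. Every $y\in\HH$ with $y\preceq\theta$ either satisfies
$y\le v$, or has $y_n=\theta_n$ and $y'\preceq\theta'$. Grouping the terms of a
convex combination accordingly gives $x\le\mu v+(1-\mu)(p,\theta_n)$ for some
$\mu\in[0,1]$ and $p\in P(\theta')$. The last coordinate says that
$\mu\le\epsilon$. Since $p\le u'$, we obtain
$x'\le\mu u'+(1-\mu)p\le\epsilon u'+(1-\epsilon)p$.
\end{proof}

\section{Convex hull and facets}\label{sec:conv}

For $j\in N$, let $I_j:=\{i\in N\colon i>j,\ \theta_i\ge1\}$. The $j$th
\emph{packing inequality} of \cite{Gupte} is $\xi_j(x)\le0$, where
\[
\xi_j(x):=x_j-\theta_j+\sum_{i\in I_j}\phi_j(i)(x_i-\theta_i),\qquad
\phi_j(i):=(u_j-\theta_j)\prod_{k\in I_j\colon k<i}(u_k+1-\theta_k).
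\]
Each $\xi_j$ is affine and nondecreasing in every variable, and
$\xi_n(x)=x_n-\theta_n$. For $j<n$, let $\xi'_j$ be the corresponding function
for the data $u',\theta'$, so that $\xi_j(z,\theta_n)=\xi'_j(z)$ for all
$z\in\R^{n-1}$. The product formula for $\phi_j$ is needed only for the
following fact.

\begin{obs}\label{obs:tight}
If $\theta_n\ge1$, then $\xi_j(v)=0$ for every $j<n$.
\end{obs}
\begin{proof}
Write $I_j=\{i_1<\dots<i_r=n\}$. Then $u_j-\theta_j=\phi_j(i_1)$, and
$\phi_j(i_t)(u_{i_t}-\theta_{i_t})=\phi_j(i_{t+1})-\phi_j(i_t)$ for $t<r$. Hence
\[
\xi_j(v)=\phi_j(i_1)+\sum_{t<r}\big(\phi_j(i_{t+1})-\phi_j(i_t)\big)
-\phi_j(i_r)=0.\qedhere
\]
\end{proof}

One induction now shows that the packing inequalities are both valid and
sufficient.

\begin{thm}\label{thm:conv}
For every $\theta\in\HH$,
\[
P(\theta)=\Big\{x\in[\zero,u]\colon\
x_j+\sum_{i\in I_j}\phi_j(i)(x_i-\theta_i)\le\theta_j\ \ \forall j\in N\Big\}.
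\]
In particular, this system describes $\conv K$ when $K$ is superincreasing and
$\theta$ is its greedy solution.
\end{thm}
\begin{proof}
By Observation~\ref{obs:down} and Proposition~\ref{prop:lex}, it is enough to
prove that
\[
D(\theta)=\{x\in\R^n\colon x\le u,\ \xi_j(x)\le0\ \ \forall j\in N\}.
\]
We use induction on $n$. The points of both sets satisfy $x\le u$ and
$\epsilon:=\theta_n-x_n\ge0$. So fix an $x$ with these two properties. We must
show that $x\in D(\theta)$ if and only if $\xi_j(x)\le0$ for all $j<n$.

If $\theta_n=0$, then $P(\theta)=P(\theta')\times\{0\}$ and
$\xi_j(x)=\xi'_j(x')$ for $j<n$, so this is the induction hypothesis. Let
$\theta_n\ge1$. If $\epsilon\ge1$, then $x\le v$ and both conditions hold,
because $v\in P(\theta)$ and $\xi_j(x)\le\xi_j(v)=0$. If $\epsilon<1$, define
$z\in\R^{n-1}$ by
\[
x=\epsilon v+(1-\epsilon)(z,\theta_n).
\]
Then $x'\le u'$ gives $z\le u'$, and Observation~\ref{obs:tight} gives
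$\xi_j(x)=(1-\epsilon)\xi'_j(z)$ for $j<n$. By Lemma~\ref{lem:slice} and the
induction hypothesis,
\[
x\in D(\theta)\iff z\in D(\theta')\iff \xi'_j(z)\le0\ \ \forall j<n
\iff \xi_j(x)\le0\ \ \forall j<n.\qedhere
\]
\end{proof}

\begin{examp}
Take $a=(1,4,12)$, $u=(3,2,2)$ and $b=29$, so that $\theta=(1,1,2)$ and
$v=(3,2,1)$. The packing inequalities are
\[
x_1+2x_2+4x_3\le11,\qquad x_2+x_3\le3,\qquad x_3\le2 .
\]
They hold at $x=(1,\frac32,\frac32)$, for which $\epsilon=\frac12$ and
$z=(-1,1)\le\theta'$. The negative entry of $z$ shows why the induction is
carried out for $D(\theta)$ instead of $P(\theta)$.\myqed
\end{examp}

The facet property \cite[Proposition~7]{Gupte} is a quick consequence of the
theorem. The standing assumption $a_nu_n\le b$ of that paper forces
$\theta_n=u_n$, so the next statement covers all of its cases.

\begin{prop}[Facets]\label{prop:facet}
If $\theta_n\ge1$, $j<n$ and $\theta_j<u_j$, then $\xi_j(x)\le0$ defines a facet
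of $P(\theta)$.
\end{prop}
\begin{proof}
The polytope contains $\zero$ and the unit vectors, so it is full-dimensional.
It therefore suffices to show that the inequality cannot be dropped from the
system in Theorem~\ref{thm:conv}. The point $(v+\theta)/2\in P(\theta)$ has
positive entries, and $\xi_1,\dots,\xi_{n-1}$ vanish there. Setting its first
$j-1$ entries to zero gives $y\in P(\theta)$ with $y_j<u_j$, $\xi_j(y)=0$, and
$\xi_i(y)<0$ for $i<j$. For $i>j$, the function $\xi_i$ does not involve $x_j$.
Thus a small increase of $y_j$ violates $\xi_j\le0$ and no other inequality of
the system.
\end{proof}

\section{Intersection of lexicographic sets}\label{sec:inter}

For $\gamma\in\HH$, let $Q(\gamma):=\conv\{x\in\HH\colon x\succeq\gamma\}$. The
reflection $x\mapsto u-x$ preserves $\HH$ and reverses $\preceq$, so
$Q(\gamma)=u-P(u-\gamma)$. It also maps a superincreasing knapsack
$\{x\in\HH\colon w^\top x\ge d\}$ onto
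$\{x\in\HH\colon w^\top x\le w^\top u-d\}$. By Proposition~\ref{prop:lex}, a
nonempty superincreasing knapsack of $\ge$-type thus equals
$\{x\in\HH\colon x\succeq\gamma\}$ for some $\gamma\in\HH$.

\begin{thm}\label{thm:inter}
For all $\gamma,\theta\in\HH$,
\[
\conv\{x\in\HH\colon\gamma\preceq x\preceq\theta\}=P(\theta)\cap Q(\gamma).
\]
In particular, $\conv(K^{\le}\cap K^{\ge})=\conv K^{\le}\cap\conv K^{\ge}$ for
superincreasing knapsacks $K^{\le}=\{x\in\HH\colon a^\top x\le b\}$ and
$K^{\ge}=\{x\in\HH\colon w^\top x\ge d\}$ with $a,w>\zero$.
\end{thm}
\begin{proof}
The second statement is trivial if a knapsack is empty, and otherwise is a case
of the first. Let $C$ be the left side of the first. Clearly
$C\subseteq P(\theta)\cap Q(\gamma)$. Take $x\in P(\theta)\cap Q(\gamma)$, so
that $\gamma_n\le x_n\le\theta_n$. We show that $x\in C$ by induction on $n$.

If $\gamma_n=\theta_n$, then the convex combinations that place $x$ in
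$P(\theta)$ and in $Q(\gamma)$ use only points with last coordinate $\theta_n$.
Hence $x'\in P(\theta')\cap Q(\gamma')$, and the induction hypothesis applies.

Otherwise write $x_n=m-\epsilon$, where $m$ is an integer with
$\gamma_n<m\le\theta_n$ and $0\le\epsilon\le1$. We claim that there are
$p,q\in[\zero,u']$ such that
\begin{align}
[\zero,p]\times\{m\}&\subseteq C, & x'&\le\epsilon u'+(1-\epsilon)p,
\label{eq:upper}\\
[q,u']\times\{m-1\}&\subseteq C, & x'&\ge\epsilon q.\label{eq:lower}
\end{align}
Every point of $\HH$ with last coordinate $m$ is $\succeq\gamma$. If
$m<\theta_n$, every such point is also $\preceq\theta$, and $p=u'$ satisfies
\eqref{eq:upper}. If $m=\theta_n$, then $P(\theta')\times\{m\}\subseteq C$, and
\eqref{eq:upper} follows from Lemma~\ref{lem:slice} and
Observation~\ref{obs:down}. Statement \eqref{eq:lower} is the mirror image of
\eqref{eq:upper}. Indeed, the reflection replaces $(x,\gamma,\theta,m,\epsilon)$
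by $(u-x,\,u-\theta,\,u-\gamma,\,u_n-m+1,\,1-\epsilon)$, and if $\bar p$
satisfies \eqref{eq:upper} for these data, then $q=u'-\bar p$ satisfies
\eqref{eq:lower}.

Boxes are added by adding their endpoints, so the claim gives
\[
x'\in[\epsilon q,\ \epsilon u'+(1-\epsilon)p]
=\epsilon\,[q,u']+(1-\epsilon)\,[\zero,p].
\]
Since also $x_n=\epsilon(m-1)+(1-\epsilon)m$, the point $x$ is a convex
combination of a point of $[q,u']\times\{m-1\}$ and a point of
$[\zero,p]\times\{m\}$. Both lie in $C$, and so does $x$.
\end{proof}

\begin{exampcont}
Add the constraint $a^\top x\ge18$, for which $\gamma=(2,1,1)$. At
$x=(1,\frac32,\frac32)$ we have $m=2$ and $\epsilon=\frac12$, and may take
$p=(1,1)$ and $q=(2,1)$. The two boxes give
$x=\frac12(2,2,1)+\frac12(0,1,2)$, a combination of points of weights $22$ and
$28$.\myqed
\end{exampcont}

To make the intersection explicit, apply Theorem~\ref{thm:conv} to $u-\gamma$.
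With $T_j:=\{i\in N\colon i>j,\ \gamma_i<u_i\}$ and
$\Phi_j(i):=\gamma_j\prod_{k\in T_j\colon k<i}(\gamma_k+1)$, this gives
\[
Q(\gamma)=\Big\{x\in[\zero,u]\colon\
x_j+\sum_{i\in T_j}\Phi_j(i)(x_i-\gamma_i)\ge\gamma_j\ \ \forall j\in N\Big\}.
\]
Finally, since $\preceq$ is a total order, the superincreasing knapsacks of one
type in $\HH$ are nested, and so are their convex hulls. In a finite family only
the smallest member of each type matters. Theorem~\ref{thm:inter} therefore
extends to every finite family, with at most $2n$ inequalities besides the
bounds. This completes the proof of Theorem~\ref{thm:summary}.

\section{Discussion}\label{sec:discuss}

We have derived both main theorems of \cite{Gupte} from Lemma~\ref{lem:slice}.
For the one-sided hull, the arguments outlined in Section~\ref{sec:intro} first
describe a global object and then extract inequalities from it. This object is
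the set of optimal solutions of a dynamic program in \cite{Gupte}, a flow model
in \cite{BGLP}, and the list of vertices in \cite{CDDR}. The proof of
Theorem~\ref{thm:conv} uses only the point $v$. It needs no extended
formulation, no integrality theorem and no facts about facets. Because its
inductive step is an equivalence, it needs no separate proof of validity either.

For the intersection, \cite{Gupte} treats $\gamma_n\le\theta_n-2$ and
$\gamma_n=\theta_n-1$ by different methods, and both depend on the linear
description. In the second case the two parts of $x$ are prescribed by a
formula, and most of the work goes into checking that they satisfy the
inequalities. The proof of Theorem~\ref{thm:inter} instead finds two boxes that
are already inside the convex hull, and splits $x$ between them. No inequality
has to be checked, the two cases merge, and Theorem~\ref{thm:conv} is not used.

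\end{document}
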